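# Sharp lower bounds on the penalty in Augmented Lagrangian methods for undermonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal Augmented Lagrangian method of Iusem and Nasri converges with every penalty parameter $\rho$ on solvable equilibrium problems which are undermonotone and diagonally concave. We determine what remains when diagonal concavity is weakened to existence of a Minty solution, or replaced by existence of a potential. For smooth data, a bounded feasible set with a Slater point, a fixed proximal parameter and large $\rho$, the worst-case limiting KKT residual has exact order $\rho^{-1/2}$. One quadratic problem in $\mathbb{R}^8$, on which the proximal point method converges linearly, attains this order for all large penalties, constant or increasing at a small geometric rate, from open sets of initial points. For problems with a potential, damping the multiplier update by a factor $\kappa\in[0,1]$ changes the exact worst-case order to $\sqrt{\kappa/\rho}+1/\rho$. In the worst case, accuracy $\varepsilon$ therefore requires a penalty of order $\varepsilon^{-2}$ with the usual update, and of order $\varepsilon^{-1}$ with no update.

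**Keywords:** Augmented Lagrangian method, Equilibrium problem, Lower bounds, Minty solution, Penalty parameter.

## 1 Introduction

Take convex functions $h_1,\dots,h_m:\mathbb{R}^n\to\mathbb{R}$, and put
$$K=\{x\in\mathbb{R}^n: h_i(x)\le 0\ \ (1\le i\le m)\}.$$
For $f:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$, a solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for every $y\in K$. Iusem and Nasri [6] extended Rockafellar's proximal Augmented Lagrangian method [11] to this problem. They assume a constraint qualification and the following properties on the whole space.

P1: $f$ vanishes on the diagonal.

P2: $f$ is convex in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

P4 (undermonotonicity): for some $\theta\ge0$, $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for all $x,y$.

P4″ (diagonal concavity): $\sum_\ell t_\ell f\big(x^\ell,\sum_k t_kx^k\big)\le0$ for every finite convex combination.

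By Theorem 3.12 of [6], if solutions exist and the proximal parameters lie in an interval $(\theta,\bar\gamma]$, then the iterates converge to a solution. Since the constraints can be rescaled, this holds for every penalty parameter $\rho>0$.

Property P4 is enough to make the subproblems uniquely solvable, so it is natural to ask how far P4″ can be relaxed. Two candidates come from the theory of the proximal point method (see [7] for its equilibrium version). One is existence of a Minty solution, which is a consequence of P4″. The other is existence of a potential, meaning that the problem is the stationarity condition of a weakly convex program. One might hope that a large fixed penalty restores convergence in both cases.

We review next what is known, most of which concerns optimization. Bounded penalties suffice locally for the classical method under the second order sufficient condition, with no constraint qualification [4]. They suffice globally for a smoothed proximal variant when the constraints are linear [13]. For nonlinear convex constraints with a Slater point, Kong, Melo and Monteiro [8] analyzed the proximal method with the full multiplier update. Their analysis lets the penalty reach order $\varepsilon^{-2}$ to obtain accuracy $\varepsilon$, whereas the proximal penalty method of Lin, Ma and Xu [10] uses order $\varepsilon^{-1}$.

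On the negative side, Anitescu [1] and Arutyunov [2] exhibited minimizers at which no single multiplier vector satisfies the usual second order necessary condition. The example in [1] has quadratic growth and no locally convex Augmented Lagrangian; see [3] for related questions on existence of augmented multipliers. Such examples do not by themselves bound the KKT residual from below, because a proximal iteration may approach a saddle point, or return arbitrarily close to it. We know of no earlier result showing that the exponent in [8] is necessary.

In this paper we consider smooth data, a bounded set $K$ with a Slater point, a fixed proximal parameter $\gamma>\theta$, and sufficiently large penalties. We prove the following.

i) If the problem has a Minty solution or a potential, the limiting root mean square KKT residual with constant penalty $\rho$ is $O(\rho^{-1/2})$. In the potential case this is essentially the estimate of [8].

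ii) This order is attained by a fixed problem with quadratic data which has both a potential and a strong Minty solution. The residual is bounded below by a multiple of $\rho_j^{-1/2}$ at *every* iteration, for all nondecreasing penalties $\rho_j$ whose consecutive ratios are close enough to 1, however they are chosen. This holds for almost all initial pairs near an optimal pair, and for an open set of initial points with zero initial multipliers.

iii) For problems with a potential and multiplier updates damped by $\kappa\in[0,1]$, the exact worst-case order is $\sqrt{\kappa/\rho}+1/\rho$. Here the extremal problem depends on $\rho$ and $\kappa$, and the lower bound survives any recomputation of the multipliers.

Our main result is (ii). The example has the degeneracy found in [1] and [2]. Its constraints are chosen so that each multiplier update changes the Hessian of the Lagrangian by a rank one matrix plus a multiple of the identity. A Krylov determinant then obeys an exact recursion, which keeps the iterates away from all optimal pairs.

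The paper is organized as follows. Section 2 describes the method, and Section 3 contains the upper bounds. Section 4 constructs and analyzes the main example. Section 5 treats damped updates, and Section 6 discusses the scope of the results.

## 2 Augmented Lagrangian methods with a free penalty parameter

From now on $f$ satisfies P1–P4, and the $h_i$'s are continuously differentiable. We assume also that each $F_x=f(x,\cdot)$ is differentiable, and that
$$T(x)=\nabla F_x(x)$$
is Lipschitz continuous. By P1 and P2, a point $x\in K$ solves $\mathrm{EP}(f,K)$ if and only if $\langle T(x),y-x\rangle\ge0$ for all $y\in K$. Since $f(x,y)\ge\langle T(x),y-x\rangle$, P4 gives
$$\langle T(x)-T(y),x-y\rangle\ge-\theta\|x-y\|^2. \tag{1}$$

The problem *has a potential* if $T=\nabla h_0$ for some function $h_0$. A point $x^*\in K$ is a *Minty solution*, with modulus $\nu\in[0,1]$, if
$$\langle T(y),y-x^*\rangle\ge\nu\|y-x^*\|^2\qquad\forall y\in K. \tag{2}$$
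It is a *strong* Minty solution if $\nu>0$.

**Proposition 2.1.**

*i) Under P4″, every solution of $\mathrm{EP}(f,K)$ is a Minty solution.*

*ii) A strong Minty solution $x^*$ is the only solution of $\mathrm{EP}(f,K)$, and the proximal point method with parameter $\gamma>\theta$ converges to it linearly from every initial point.*

*Proof.* i) With $p=(x+y)/2$, P4″ gives $0\ge f(x,p)+f(y,p)\ge\frac12\langle T(x)-T(y),y-x\rangle$. Thus $T$ is monotone, and (2) holds with $\nu=0$ at every solution.

ii) Letting $y$ tend to $x^*$ along segments in (2) shows that $x^*$ is a solution. Any solution $x$ satisfies $\langle T(x),x-x^*\rangle\le0$, so that $x=x^*$. The proximal iterate $x^+\in K$ which follows $x$ satisfies $\langle T(x^+)+\gamma(x^+-x),x^*-x^+\rangle\ge0$. By (2), $(\gamma+\nu)\|x^+-x^*\|\le\gamma\|x-x^*\|$. □

Write $h=(h_1,\dots,h_m)$. Positive parts, minima and inequalities of vectors are understood componentwise.

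**Algorithm ALM($\kappa$): Augmented Lagrangian Method with damping factor $\kappa\in[0,1]$**

1. Choose $\gamma>\theta$, penalties $\rho_j>0$, and $(x^0,\lambda^0)\in\mathbb{R}^n\times\mathbb{R}^m_+$.

2. Given $(x^j,\lambda^j)$, let $x^{j+1}$ be the solution of
$$T(x)+\sum_{i=1}^m\big(\lambda_i^j+\rho_jh_i(x)\big)_+\nabla h_i(x)+\gamma(x-x^j)=0. \tag{3}$$

3. Set
$$\hat\lambda^{j+1}=\big(\lambda^j+\rho_jh(x^{j+1})\big)_+,\qquad \lambda^{j+1}=(1-\kappa)\lambda^j+\kappa\hat\lambda^{j+1}. \tag{4}$$

The sum in (3) is the gradient of a convex function. By (1), the left hand side of (3) is continuous and strongly monotone, so $x^{j+1}$ exists, is unique, and depends continuously on $x^j$.

For constant $\rho$, ALM(1) is Algorithm EALM of [6] applied to the constraints $\sqrt{\rho\gamma}\,h_i\le0$, with the multipliers multiplied by $\sqrt{\rho\gamma}$ (compare (3) with (49) in [6]). It is thus also an admissible run of the inexact method IALEM of [6], for every error tolerance. ALM(0) with $\lambda^0=0$ is the proximal penalty method.

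We measure accuracy by the KKT residual
$$R(x,\lambda)=\Big\|T(x)+\sum_{i=1}^m\lambda_i\nabla h_i(x)\Big\|+\big\|\min\{\lambda,-h(x)\}\big\|,$$
whose zeros are the optimal pairs in the sense of [6]. Put $R_j=R(x^j,\hat\lambda^j)$ for $j\ge1$. Considering separately the indices with $\hat\lambda_i^{j+1}>0$ and those with $\hat\lambda_i^{j+1}=0$, we obtain from (3) and (4)
$$\rho_jh(x^{j+1})\le\hat\lambda^{j+1},\qquad \rho_j\langle\hat\lambda^{j+1},h(x^{j+1})\rangle=\langle\hat\lambda^{j+1},\hat\lambda^{j+1}-\lambda^j\rangle, \tag{5}$$
$$\gamma\|x^{j+1}-x^j\|\le R_{j+1}\le\gamma\|x^{j+1}-x^j\|+\rho_j^{-1}\|\hat\lambda^{j+1}-\lambda^j\|. \tag{6}$$

## 3 Convergence analysis without diagonal concavity

In this section $\rho_j=\rho$ for all $j$. We say that *the data are bounded by* $D\ge1$ if $T$ is $D$-Lipschitz and there is a point $\bar x$ with
$$h_i(\bar x)\le-1/D\ \ (1\le i\le m),\qquad K\cup\{x^0\}\subset B(\bar x,D),\qquad \|T(\bar x)\|\le D,\qquad\|\lambda^0\|\le D.$$
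Put $Q=\dfrac{(1+2\gamma)^2D^2}{4(\gamma-\theta)}$ and $G=D\max\{1,Q\}$. We first bound the multipliers independently of $\rho$. This use of a Slater point follows [8].

**Proposition 3.1.** *If the data are bounded by $D$ and $\rho\ge GD$, then for all $j\ge0$*
$$\|x^j-\bar x\|\le2D,\qquad\|\lambda^j\|\le G,\qquad\|\hat\lambda^{j+1}\|\le G,\qquad \operatorname{dist}(x^{j+1},K)\le 2GD^2/\rho.$$

*Proof.* The first two bounds hold for $j=0$. Assume that they hold for some $j$, and write $x=x^{j+1}$, $\hat\lambda=\hat\lambda^{j+1}$. By (1),
$$\langle T(x)+\gamma(x-x^j),x-\bar x\rangle\ge(\gamma-\theta)\|x-\bar x\|^2-(1+2\gamma)D\|x-\bar x\|\ge-Q.$$
Taking the inner product of (3) with $x-\bar x$, and using convexity of the $h_i$'s, we get
$$\langle\hat\lambda,h(x)\rangle+\|\hat\lambda\|/D\le Q.$$
If $\|\hat\lambda\|\ge\|\lambda^j\|$, the first term is nonnegative by (5), so that $\|\hat\lambda\|\le DQ$. In either case $\|\hat\lambda\|\le G$, and hence $\|\lambda^{j+1}\|\le G$.

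By (5), $h_i(x)\le G/\rho\le1/D$. Therefore $(x+\bar x)/2\in K$, which gives $\|x-\bar x\|\le2D$. Likewise $(1-t)x+t\bar x\in K$ for $t=GD/\rho$, which gives the last bound. □

**Theorem 3.2.** *Assume that the data are bounded by $D$ and that $\rho\ge GD$. There is a constant $C$, depending only on $D,\theta,\gamma$, such that ALM($\kappa$) has the following properties for all $\kappa\in[0,1]$ and $k\ge1$.*

*i) If the problem has a potential, then*
$$\frac1k\sum_{j=1}^kR_j^2\le C\Big(\frac1k+\frac\kappa\rho+\frac1{\rho^2}\Big).$$

*ii) If the problem has a Minty solution $x^*$, then*
$$\frac1k\sum_{j=1}^kR_j^2\le C\Big(\frac1k+\frac1\rho\Big).$$
*If its modulus $\nu$ is positive, then also $\limsup_j\|x^j-x^*\|^2\le C/(\nu\rho)$.*

*Proof.* By (6) and Proposition 3.1, $R_{j+1}\le\gamma\|x^{j+1}-x^j\|+2G/\rho$. It suffices to estimate the primal steps. The constants $C_1,C_2,C_3$ below depend only on $D,\theta,\gamma$.

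i) Define
$$\bar L(x,\lambda)=h_0(x)+\frac1{2\rho}\big(\|(\lambda+\rho h(x))_+\|^2-\|\lambda\|^2\big).$$
The point $x^{j+1}$ minimizes the convex function $\bar L(\cdot,\lambda^j)+\frac\gamma2\|\cdot-x^j\|^2$. The function $\bar L(x^{j+1},\cdot)$ is concave, with gradient $(\hat\lambda^{j+1}-\lambda^j)/\rho$ at $\lambda^j$. Hence
$$\bar L(x^{j+1},\lambda^{j+1})\le\bar L(x^j,\lambda^j)-\frac\gamma2\|x^{j+1}-x^j\|^2+\frac{4\kappa G^2}\rho. \tag{7}$$
For $j\ge1$, (5) gives $\|(\lambda^j+\rho h(x^j))_+\|\le2G$, so that $|\bar L(x^j,\lambda^j)-h_0(\bar x)|\le C_1$. The result follows by summing (7) over $1\le j<k$, since $\|x^1-x^0\|\le4D$.

ii) The function $y\mapsto\langle T(y),y-x^*\rangle-\nu\|y-x^*\|^2$ is nonnegative on $K$ and Lipschitz on $B(\bar x,2D)$. By Proposition 3.1, its value at $x^{j+1}$ is at least $-C_2/\rho$. By convexity and (5),
$$\sum_i\hat\lambda_i^{j+1}\langle\nabla h_i(x^{j+1}),x^{j+1}-x^*\rangle\ge\langle\hat\lambda^{j+1},h(x^{j+1})\rangle\ge-G^2/\rho.$$
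The inner product of (3) with $2(x^{j+1}-x^*)$ now yields
$$\gamma\|x^{j+1}-x^j\|^2+(\gamma+2\nu)\|x^{j+1}-x^*\|^2\le\gamma\|x^j-x^*\|^2+C_3/\rho.$$
Summing over $j$ gives the first claim, and taking upper limits gives the second. □

## 4 A problem on which every large penalty fails

Let $e_1,\dots,e_8$ be the canonical basis of $\mathbb{R}^8$, and let $\mathbf 1$ be their sum. Identify $\mathbf 1^\perp$ isometrically with $\mathbb{R}^7$. Let $a_1,\dots,a_{28}\in\mathbb{R}^7$ be the vectors
$$e_k+e_l-\tfrac14\mathbf 1\qquad(1\le k<l\le8),$$
numbered so that $a_1,\dots,a_7$ are those with $k=1$. They span the classical system of 28 equiangular lines (see [9]). Indeed,
$$\|a_i\|^2=\tfrac32,\qquad\langle a_i,a_{i'}\rangle=\pm\tfrac12\quad(i\ne i'). \tag{8}$$

**Proposition 4.1.** *For all $u\in\mathbb{R}^7$,*
$$\sum_{i=1}^{28}a_ia_i^\top=6I,\qquad\sum_{i=1}^{28}\langle a_i,u\rangle^4=3\|u\|^4,\qquad\sum_{i=1}^{28}\langle a_i,u\rangle^2a_ia_i^\top=\|u\|^2I+2uu^\top. \tag{9}$$

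*Proof.* View $u$ as a vector in $\mathbb{R}^8$ with zero sum. The numbers $\langle a_i,u\rangle$ are then the sums $u_k+u_l$. With $p_d=\sum_ku_k^d$, summing over all ordered pairs and removing the diagonal gives
$$\sum_{k<l}(u_k+u_l)^2=\tfrac12(16p_2-4p_2)=6p_2,\qquad\sum_{k<l}(u_k+u_l)^4=\tfrac12(16p_4+6p_2^2-16p_4)=3p_2^2.$$
These are the first two identities. The third follows by taking Hessians in the second. □

Fix $\delta>0$ and $\gamma$ such that
$$\theta:=\tfrac37+\delta<\gamma\le10^{-5}/\delta, \tag{10}$$
and put $\tau=\delta/\gamma$. For instance, $\delta=10^{-6}$ allows every $\gamma\in(\theta,10]$. By (10), $\delta<10^{-4}$, $\tau<10^{-4}$ and $\tau\gamma^2\le10^{-5}$.

For $x=(u,z)\in\mathbb{R}^7\times\mathbb{R}$, define
$$h_0(x)=z-\frac\theta2\|u\|^2,\qquad f(x,y)=\langle\nabla h_0(x),y-x\rangle, \tag{11}$$
$$h_i(x)=\langle a_i,u\rangle^2-z\quad(1\le i\le28),\qquad h_{29}(x)=z-1. \tag{12}$$
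This problem depends only on $\delta$.

**Proposition 4.2.** *Problem (11)–(12) satisfies P1–P4 and has a potential. Its feasible set is compact and has a Slater point. The origin is a strong Minty solution, and $(0,\lambda^*)$ is an optimal pair for $\lambda^*=(\frac1{28},\dots,\frac1{28},0)$.*

*Proof.* Since $T(x)=\nabla h_0(x)=(-\theta u,1)$, P1–P4 and the claim on $\lambda^*$ are immediate. All constraints equal $-1/2$ at $(0,1/2)$. If $x\in K$, then $0\le z\le1$, and (9) gives $3\|u\|^4\le6z\|u\|^2$. Thus $\|u\|^2\le2z$ and $\|x\|^2\le3z$, so that $K$ is compact and
$$\langle T(x),x\rangle=z-\theta\|u\|^2\ge(1-2\theta)z\ge\tfrac13(1-2\theta)\|x\|^2.$$
Finally, $\theta<1/2$. □

By Proposition 2.1, the origin is the only solution, and the proximal point method converges to it linearly. We now apply ALM(1) with penalties satisfying
$$\rho_0\ge1/\tau,\qquad\rho_j\le\rho_{j+1}\le(1+\tau)\rho_j\quad(j\ge0). \tag{13}$$

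Put $\rho_{-1}=\rho_0$, write $x^j=(u^j,z_j)$, and define
$$s_j=\sum_{i=1}^{28}\lambda_i^j,\qquad\mu_i^j=\lambda_i^j-\frac{s_j}{28}\ \ (i\le28),\qquad M_j=\frac2\gamma\sum_{i=1}^{28}\mu_i^ja_ia_i^\top,\qquad w^j=2\sqrt{\frac{\rho_{j-1}}\gamma}\,u^j. \tag{14}$$
Matrices carry the Frobenius norm. Since $\sum_i\mu_i^j=0$, (8) implies
$$\operatorname{tr}M_j=0,\qquad\|M_j\|^2=8\|\mu^j\|^2/\gamma^2. \tag{15}$$

For a vector $w$ and a symmetric matrix $M$, let
$$E(w,M)=\|w\|^2+\|M\|^2,\qquad V(w,M)=E(w,M)+\tfrac16\operatorname{tr}M^3.$$
When $\|M\|\le1$ we have $\frac56E\le V\le\frac76E$.

**Definition 4.3.** *Iterate $j$ is* confined *if*
$$|z_j|\le\tau/2,\qquad s_j\le2,\qquad\lambda^j_{29}\le1,\qquad\|M_j\|\le1,\qquad V(w^j,M_j)\le150\tau.$$

A confined iterate satisfies $E(w^j,M_j)\le180\tau$. In particular, $\|w^j\|$ and $\|M_j\|$ are smaller than $1/7$. We show next that confinement persists, and that it prevents truncation of the first 28 multipliers.

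**Proposition 4.4.** *Assume (10) and (13). If iterate $j$ is confined, then so is iterate $j+1$, and $|z_{j+1}|\le1/(14\rho_j)$. Moreover, with $q_j=\sqrt{\rho_j/\rho_{j-1}}$ and some $t_j\in[\frac47\tau,\frac{10}7\tau]$,*
$$M_{j+1}=M_j+w^{j+1}(w^{j+1})^\top-\tfrac17\|w^{j+1}\|^2I, \tag{16}$$
$$q_jw^j=\big((1-t_j)I+M_{j+1}\big)w^{j+1}. \tag{17}$$

*Proof.* We first solve the subproblem without truncation. Since $\gamma>\theta$, the function
$$h_0(x)+\frac1{2\rho_j}\sum_{i=1}^{28}\big(\lambda_i^j+\rho_jh_i(x)\big)^2+\frac\gamma2\|x-x^j\|^2$$
is coercive. Let $(u,z)$ be a minimizer, and put $\lambda_i=\lambda_i^j+\rho_jh_i(u,z)$ for $i\le28$. Form $s$, $\mu$ and $N$ from these numbers in the way that $s_j$, $\mu^j$ and $M_j$ are formed in (14). They satisfy (15) as well. Let $v=2\sqrt{\rho_j/\gamma}\,u$ and $r=\|v\|^2$.

By (9),
$$s=s_j+\tfrac32\gamma r-28\rho_jz,\qquad\mu_i=\mu_i^j+\rho_j\big(\langle a_i,u\rangle^2-\tfrac3{14}\|u\|^2\big).$$
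Using (9) again,
$$N=M_j+\Delta,\qquad\text{where }\Delta=vv^\top-\tfrac r7I. \tag{18}$$
Since $2\sum_i\lambda_ia_ia_i^\top=\frac37sI+\gamma N$, stationarity with respect to $z$ and $u$ gives
$$s-1=\gamma(z-z_j),\qquad q_jw^j=\big((1-t)I+N\big)v,\qquad\text{where }t=\tau-\tfrac37(z-z_j). \tag{19}$$
Eliminating $s$, we obtain
$$(28\rho_j+\gamma)z=s_j-1+\gamma z_j+\tfrac32\gamma r. \tag{20}$$

We estimate these quantities next. As $|s_j-1+\gamma z_j|\le1+\delta/2$, (20) and (13) give $z\ge-\tau/2$, and hence $t\le\frac{10}7\tau$. From (18), (19) and $\operatorname{tr}N=0$,
$$E(q_jw^j,M_j)-E(v,N)=\|Nv-tv\|^2+\tfrac67r^2-2tr. \tag{21}$$
The right hand side is at least $\frac67r^2-\frac{20}7\tau r\ge-3\tau^2$. Therefore
$$E(v,N)\le180\tau(1+\tau)+3\tau^2\le181\tau<1.$$
Now $\frac32\gamma r\le272\delta$, and (20) gives $|z|\le1/(14\rho_j)\le\tau/2$. By (19), $|s-1|\le\delta$ and $t\in[\frac47\tau,\frac{10}7\tau]$.

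By (15), $\|\mu\|^2\le181\tau\gamma^2/8<60^{-2}$, while $s/28>1/30$. Hence $\lambda_i>0$ for all $i\le28$. Also $\lambda_{29}^j+\rho_j(z-1)<0$. It follows that $(u,z)$ solves (3). By uniqueness,
$$x^{j+1}=(u,z),\qquad\lambda^{j+1}=(\lambda_1,\dots,\lambda_{28},0).$$
This proves (16), (17), and all the confinement inequalities except the one involving $V$.

For the remaining inequality, note that
$$\operatorname{tr}(N^2\Delta)=\|Nv\|^2-\tfrac r7\|N\|^2,\qquad\operatorname{tr}(N\Delta^2)=\tfrac57r\langle Nv,v\rangle,\qquad\operatorname{tr}\Delta^3=\tfrac{30}{49}r^3.$$
Expanding $\operatorname{tr}(N-\Delta)^3$ and using (21), we get
$$\begin{aligned}V(q_jw^j,M_j)-V(v,N)={}&\|Nv-tv\|^2-\tfrac12\|Nv\|^2-2tr+\tfrac r{14}\|N\|^2\\&+\tfrac67r^2+\tfrac5{14}r\langle Nv,v\rangle-\tfrac5{49}r^3.\end{aligned}$$
The first two terms add up to $\frac12\|Nv-2tv\|^2-t^2r\ge-tr$. The last three add up to at least $r^2/14$, because $r\le1$ and $\|N\|\le1$. Thus
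$$V(q_jw^j,M_j)-V(v,N)\ge r\big(\tfrac1{14}E(v,N)-3t\big).$$
On the other hand, (13) and (19) give
$$V(q_jw^j,M_j)-V(w^j,M_j)\le\tau\|q_jw^j\|^2\le4\tau r.$$
Combining these inequalities,
$$V(v,N)\le V(w^j,M_j)+r\big(9\tau-\tfrac1{14}E(v,N)\big).$$
If $E(v,N)\ge126\tau$, then $V(v,N)\le V(w^j,M_j)\le150\tau$. Otherwise $V(v,N)\le\frac76\cdot126\tau<150\tau$. □

It remains to keep the iterates away from the rest points of (16)–(17). For this purpose we introduce
$$\Phi(w,M)=\det[w,Mw,\dots,M^6w],\qquad\Phi_j=\Phi(w^j,M_j).$$
The next proof uses two known ideas: invariance of controllability under feedback (see [12]), and average Lyapunov functions from the theory of persistence (see [5]).

**Proposition 4.5.** *Assume (10) and (13). There are an integer $J\ge1$ and a number $p>0$, depending only on $\tau$, such that if iterate $j_0$ is confined, then*
$$|\Phi_j|\ge e^{-6J}\min\big\{2^{\lfloor(j-j_0)/J\rfloor}|\Phi_{j_0}|,\ p\big\}\qquad\forall j\ge j_0. \tag{22}$$

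*Proof.* Let $j\ge j_0$. By (16), (17) can be written as
$$q_jw^j=(\beta_jI+M_j)w^{j+1},\qquad\beta_j=1-t_j+\tfrac67\|w^{j+1}\|^2\in[\tfrac12,2]. \tag{23}$$
Induction on $l$, using (16), shows that $M_{j+1}^lw^{j+1}-M_j^lw^{j+1}$ is a linear combination of the vectors $M_j^kw^{j+1}$ with $k<l$. Hence $\Phi_{j+1}=\Phi(w^{j+1},M_j)$. Since $\beta_jI+M_j$ commutes with $M_j$, (23) gives
$$q_j^7\,\Phi_j=\det(\beta_jI+M_j)\,\Phi_{j+1}.$$
The matrix $\beta_jI+M_j$ is positive definite and has trace $7\beta_j$. By the arithmetic-geometric mean inequality, its determinant is at most $\beta_j^7\le e^{7(\beta_j-1)}$. As $q_j\ge1$ and $7t_j\ge4\tau$,
$$|\Phi_{j+1}|\ge\exp\big(4\tau-6\|w^{j+1}\|^2\big)\,|\Phi_j|. \tag{24}$$

Take $J=\lceil5/\tau\rceil$. Let $Z$ be the set of all finite sequences $(w^l,M_l)_{0\le l\le J}$, $(q_l,\beta_l)_{0\le l<J}$, with $M_l$ symmetric, which satisfy (16), the first equation in (23), and
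$$\|w^l\|\le1,\qquad\|M_l\|\le\tfrac17,\qquad q_l\in[1,2],\qquad\beta_l\in[\tfrac12,2],\qquad\sum_{l=1}^J\|w^l\|^2\ge3.$$
The set $Z$ is compact and depends only on $J$. We claim that $\Phi(w^0,M_0)$ does not vanish on $Z$.

Suppose that it does. Then some proper subspace $W\subset\mathbb{R}^7$ contains $w^0$ and is invariant under $M_0$. If $W$ contains $w^l$ and is invariant under $M_l$, then it contains $w^{l+1}=q_l(\beta_lI+M_l)^{-1}w^l$, and it is invariant under $M_{l+1}$ by (16). So $W$ contains every $w^l$. For a unit vector $y\perp W$, (16) gives
$$\tfrac17\sum_{l=1}^J\|w^l\|^2=\langle(M_0-M_J)y,y\rangle\le\tfrac27,$$
contradicting the definition of $Z$. By compactness, there is $p_0>0$ such that $|\Phi(w^0,M_0)|\ge p_0$ on $Z$.

Return now to the sequence generated by the algorithm. If $|\Phi_j|<p_0$, the $J$ steps starting at $j$ do not form an element of $Z$, so that $\sum_{l=1}^J\|w^{j+l}\|^2<3$. Then (24) gives
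$$|\Phi_{j+J}|\ge e^{4\tau J-18}|\Phi_j|\ge2|\Phi_j|.$$
In all cases, (24) gives $|\Phi_{j+l}|\ge e^{-6J}|\Phi_j|$ for $0\le l\le J$. With $p=p_0e^{-6J}$, we conclude that $|\Phi_{j+J}|\ge\min\{2|\Phi_j|,p\}$, and (22) follows by induction. □

Let $\Omega$ be the set of initial pairs for which there is $j_0\in\{0,1\}$ such that iterate $j_0$ is confined and $\Phi_{j_0}\ne0$. This set depends on $\delta$, $\gamma$ and $\rho_0$, but not on the later penalties.

**Proposition 4.6.** *Assume (10) and $\rho_0\ge1/\tau$.*

*i) There is a non-empty open set $O\subset\mathbb{R}^8$ with $O\times\{0\}\subset\Omega$.*

*ii) $\Omega$ contains all pairs in a neighborhood of $(0,\lambda^*)$ in $\mathbb{R}^8\times\mathbb{R}^{29}_+$, except possibly the zeros of a nonzero polynomial.*

*Proof.* Call $u$ *cyclic* for $S$ if $\Phi(u,S)\ne0$. This property is preserved by rescaling $u$ or $S$, and by adding a multiple of $I$ to $S$. Thus $\Phi_j\ne0$ if and only if $u^j$ is cyclic for $\sum_{i\le28}\lambda_i^ja_ia_i^\top$.

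The vectors $a_1,\dots,a_7$ have mutual inner products $1/2$, so their Gram matrix is positive definite and they form a basis. Put
$$\bar u=\sum_{i=1}^7a_i,\qquad S=\sum_{i=1}^7i\,a_ia_i^\top.$$
Then $S\sum_ic_ia_i=\sum_ii\big(c_i+\frac12\sum_kc_k\big)a_i$. By induction, $S^l\bar u=\sum_i\pi_l(i)a_i$, where $\pi_l$ is a polynomial of degree exactly $l$. The Vandermonde determinant shows that $\bar u$ is cyclic for $S$.

We have $\langle a_i,\bar u\rangle=9/2$ for $i\le7$, and $\langle a_i,\bar u\rangle=-3/2$ for $8\le i\le28$. For small $\alpha>0$, define $u_\alpha$ by
$$\langle a_i,u_\alpha\rangle=\sqrt{81/4+i\alpha}\qquad(1\le i\le7).$$
Fix $\alpha$ so small that $u_\alpha$ is cyclic for $S$ and $\langle a_i,u_\alpha\rangle^2<81/4$ for $i\ge8$. For small $\eta>0$, the point $x=(\eta u_\alpha,\frac{81}4\eta^2)$ satisfies $h_i(x)=i\alpha\eta^2$ for $i\le7$, and $h_i(x)<0$ for $i\ge8$.

Hence, for small $\eta$, the pair $(x,\rho_0h(x)_+)$, regarded as iterate 1, has $\Phi_1\ne0$ and satisfies all the confinement inequalities strictly. The points $x$ with these properties form an open set $O_1$, which we have shown to be non-empty. When $\lambda^0=0$, the map $x^0\mapsto x^1$ is continuous. It is also onto, because (3) can be solved for $x^0$. The preimage $O$ of $O_1$ proves (i).

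For (ii), all the confinement inequalities are strict at $(0,\lambda^*)$. Moreover, $\Phi_0$ is a polynomial in $(x^0,\lambda^0)$, and it is nonzero because $\bar u$ is cyclic for $S$. □

We can now state the main result.

**Theorem 4.7.** *Apply ALM(1) to problem (11)–(12). Assume that*

*i) $\delta$ and $\gamma$ satisfy (10),*

*ii) the penalties satisfy (13),*

*iii) $(x^0,\lambda^0)\in\Omega$.*

*Then there is $c_0>0$, depending only on $\delta$, $\gamma$, $\rho_0$ and the initial pair, such that*
$$R_j\ge\frac{c_0}{\sqrt{\rho_j}}\quad\text{and}\quad\|x^j\|\ge\frac{c_0}{\sqrt{\rho_j}}\qquad\text{for every }j\ge1. \tag{25}$$
*There are also constants $0<c<C$, depending only on $\delta$ and $\gamma$, such that $\sqrt{\rho_j}\,R_j$ and $\sqrt{\rho_j}\,\|x^j\|$ lie in $[c,C]$ for all large $j$. If the penalties are bounded, then $\{x^j\}$ does not converge, and none of its cluster points solves $\mathrm{EP}(f,K)$.*

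*Proof.* Take $j_0$ as in the definition of $\Omega$, and let $j>j_0$. By (17),
$$2\sqrt{\rho_{j-1}/\gamma}\,(u^{j-1}-u^j)=(M_j-t_{j-1}I)w^j.$$
In the determinant $\Phi_j$, the second column can be replaced by this vector without changing the value. All columns have norm at most 1, so Hadamard's inequality bounds $|\Phi_j|$ by the norm of either of the first two. Therefore
$$\min\big\{\|u^j\|,\ \|u^j-u^{j-1}\|\big\}\ge\tfrac12\sqrt{\gamma/\rho_j}\ |\Phi_j|. \tag{26}$$

Now (6), (22) and (26) give (25) for $j>j_0$. If $j=j_0=1$, then $u^1\ne0$, so $x^1$ is not a solution and $R_1>0$. This case is covered by reducing $c_0$.

For large $j$, (22) gives $|\Phi_j|\ge pe^{-6J}$, which provides $c$. For $j>j_0$, Proposition 4.4 gives
$$\|u^j\|\le\tfrac12\sqrt{\gamma/\rho_{j-1}},\qquad|z_j|\le1/(14\rho_{j-1}),\qquad\|\lambda^j\|\le3.$$
Together with (6) and (13), these bounds provide $C$.

Finally, if the penalties are bounded, (26) keeps both the steps and the distance to the unique solution away from zero. □

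In particular, under the hypotheses of Theorem 4.7, $R_j\le\varepsilon$ is impossible until $\rho_j\ge c_0^2\varepsilon^{-2}$. The constant $c$ does not depend on the penalties or on the initial pair. Taking constant penalties and initial pairs near $(0,\lambda^*)$, we see that for $\kappa=1$ this one problem attains the order in $\rho$ of every estimate in Theorem 3.2.

The particular value of $\theta$ is immaterial. Multiplying $f$, $\gamma$, $\lambda^0$ and the penalties by a common positive number leaves the primal iterates unchanged. By choosing $\delta$ small and rescaling, we obtain, for any prescribed $0<\theta<\bar\gamma$, one problem which serves for all $\gamma\in(\theta,\bar\gamma]$.

## 5 Damped multiplier updates

By Theorem 3.2(i), the penalty method ALM(0) reaches residuals of order $1/\rho$ on the problem of Section 4. We show now that the dependence on $\kappa$ in that theorem is optimal over the whole interval $[0,1]$. In this section the problem may depend on $\rho$ and $\kappa$, but its data are uniformly bounded.

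**Theorem 5.1.** *Fix $0<\theta<\gamma$. There is $c>0$, depending only on $\theta$ and $\gamma$, with the following property. For every $\kappa\in[0,1]$ and $\rho\ge\max\{1,1/\gamma\}$, there are a problem in $\mathbb{R}^5$ and an initial pair such that*

*i) the problem satisfies P1–P4 with constant $\theta$, and has a quadratic potential and linear constraints,*

*ii) the data are bounded by $\max\{3,\theta\}$,*

*iii) the iterates of ALM($\kappa$) with constant penalty $\rho$ satisfy*
$$R(x^j,\lambda)\ge c\Big(\sqrt{\frac\kappa\rho}+\frac1\rho\Big)\qquad\text{for all }j\ge0\text{ and all }\lambda\ge0.$$

*Proof.* Write $x=(u,v,z)\in\mathbb{C}\times\mathbb{C}\times\mathbb{R}$ and $\omega=e^{2\pi\mathrm i/3}$. Put
$$b=\frac{\theta^2}{4\gamma},\qquad g=\theta\sqrt{\frac\kappa8},\qquad\eta=\frac\theta{\sqrt{6\gamma\rho}},\qquad\ell=\frac\eta{2\theta}.$$
Then $\frac32\rho\eta^2=b$, $2g^2=\gamma b\kappa$, $b+2g\le\theta$ and $\ell\le\frac12$. Define
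$$h_0(x)=z-\frac b2\Big(1-\frac\kappa2\Big)|u|^2+g\operatorname{Re}(\bar uv),\qquad h_k(x)=\eta\operatorname{Re}(\omega^{-k}u)-z\quad(k=1,2,3).$$
Add the ten constraints $\pm x_l-1\le0$, where the $x_l$ are the real coordinates of $x$, and let $f(x,y)=\langle\nabla h_0(x),y-x\rangle$. The Hessian of $h_0$ has operator norm at most $b+g\le\theta$, which proves (i).

Choose $\phi\in[0,\pi/2)$ with $\sin\phi=g/(2\gamma)$, and define
$$u^j=\ell e^{2\mathrm ij\phi},\qquad v^j=\mathrm ie^{\mathrm i\phi}u^j,\qquad z_j=0,$$
$$\Lambda^j=-\frac{2g}\eta v^j,\qquad\hat\Lambda^{j+1}=\Lambda^j+\frac b\eta u^{j+1}.$$
For $k=1,2,3$, let $\lambda_k^j=\frac13+\frac23\operatorname{Re}(\omega^{-k}\Lambda^j)$, and define $\hat\lambda_k^j$ from $\hat\Lambda^j$ in the same way. Let all other multipliers be zero. Both $|\Lambda^j|$ and $|\hat\Lambda^{j+1}|$ are at most $(2g+b)\ell/\eta\le\frac12$, so all multipliers are nonnegative. Item (ii) holds with $\bar x=(0,0,\frac12)$.

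We check that these sequences are the ones generated by the algorithm. By the choice of $\phi$,
$$\gamma(u^{j+1}-u^j)=\mathrm ige^{-\mathrm i\phi}u^{j+1},\qquad\gamma(v^{j+1}-v^j)=-gu^{j+1}. \tag{27}$$
Hence $\Lambda^{j+1}-\Lambda^j=\kappa(b/\eta)u^{j+1}$. Since $b/\eta=\frac32\rho\eta$, (4) holds.

Next, $\sum_k\hat\lambda_k^{j+1}=1$, which is the $z$ component of (3). The second equation in (27) is its $v$ component. We also have
$$\eta\sum_{k=1}^3\hat\lambda_k^{j+1}\omega^k=\eta\hat\Lambda^{j+1}=-2gv^{j+1}+(1-\kappa)bu^{j+1}.$$
Thus the $u$ component of the left hand side of (3) equals
$$\Big[-b\Big(1-\frac\kappa2\Big)-\mathrm ige^{\mathrm i\phi}+(1-\kappa)b+\mathrm ige^{-\mathrm i\phi}\Big]u^{j+1}=\Big[2g\sin\phi-\frac{b\kappa}2\Big]u^{j+1}=0.$$

Finally, take any $\lambda\ge0$ and put $R=R(x^j,\lambda)$. Infeasibility of $x^j$ gives
$$R\ge\max_{k\le3}h_k(x^j)\ge\frac{\eta\ell}2=\frac\theta{24\gamma\rho}.$$
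Each of the ten bound constraints has slack at least $1/2$ at $x^j$. So, if $R<1/2$, each of their multipliers is at most $R$. The $v$ component of $T(x^j)+\sum_i\lambda_i\nabla h_i(x^j)$ then differs from $gu^j$ by at most $\sqrt2R$, and so $g\ell\le3R$. In all cases,
$$R\ge\min\Big\{\frac12,\ \frac{g\ell}3\Big\},\qquad\text{where }g\ell=\frac\theta{\sqrt{192\gamma}}\sqrt{\frac\kappa\rho}.$$
Since $\kappa/\rho\le1$, these two lower bounds imply (iii). □

## 6 Final remarks

The problem of Section 4 satisfies every hypothesis of Theorems 3.12 and 4.2 of [6] except P4″. Theorem 4.7 shows that P4″ cannot be replaced there by existence of a strong Minty solution, by existence of a potential, or by both. This remains so if the constant penalty is required to exceed a threshold depending on the problem.

For problems with a potential and bounded data, Theorems 3.2 and 5.1 determine the constant penalty needed to guarantee a small residual $\varepsilon$. Its order is
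$$\frac\kappa{\varepsilon^2}+\frac1\varepsilon.$$
The gap between the penalties used in [8] and in [10] is therefore a property of the multiplier update itself. A fixed damping factor does not remove it: one needs $\kappa=O(\varepsilon)$.

Our lower bounds concern the size of the penalty, and not the total work spent on the subproblems. They are proved for exact steps, so they exclude better guarantees for any inexact scheme which admits exact steps, but they do not describe every inexact run. Theorem 4.7 evaluates the residual at the multipliers produced by the method, whereas Theorem 5.1 allows arbitrary multipliers. Condition (13) does not cover abrupt increases of the penalty, such as doubling. After such an increase, or from initial pairs outside $\Omega$, the multipliers may be truncated and (16) may fail. We do not know whether, for a large constant penalty, convergence fails on this example from almost every initial pair in the whole space.

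## References

[1] Anitescu, M. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization* **10** (2000) 1116-1135.

[2] Arutyunov, A.V. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, Dordrecht (2000).

[3] Dolgopolik, M.V. Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. arXiv:1802.03046.

[4] Fernández, D., Solodov, M.V. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization* **22** (2012) 384-407.

[5] Hutson, V. A theorem on average Liapunov functions. *Monatshefte für Mathematik* **98** (1984) 267-275.

[6] Iusem, A.N., Nasri, M. Augmented Lagrangian methods for equilibrium problems. Preprint, November 2007.

[7] Iusem, A.N., Sosa, W. On the proximal point method for equilibrium problems in Hilbert spaces. *Optimization* **59** (2010) 1259-1274.

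[8] Kong, W., Melo, J.G., Monteiro, R.D.C. Iteration complexity of a proximal augmented Lagrangian method for solving nonconvex composite optimization problems with nonlinear convex constraints. *Mathematics of Operations Research* **48** (2023) 1066-1094.

[9] Lemmens, P.W.H., Seidel, J.J. Equiangular lines. *Journal of Algebra* **24** (1973) 494-512.

[10] Lin, Q., Ma, R., Xu, Y. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications* **82** (2022) 175-224.

[11] Rockafellar, R.T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* **1** (1976) 97-116.

[12] Wonham, W.M. *Linear Multivariable Control: A Geometric Approach*, third edition. Springer, New York (1985).

[13] Zhang, J., Luo, Z.-Q. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM Journal on Optimization* **32** (2022) 2319-2346.
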